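\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\mypara}[1]{\smallskip\noindent\emph{#1} }
\newcommand{\myparab}[1]{\smallskip\noindent\textbf{#1} }
\newcommand{\T}{\mathrm{T}}
\newcommand{\trace}{\mathrm{tr}}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\diag}{\mathrm{diag}}

\title{On the Equivalence of Weighted Factor Regularization\\ and the Weighted Nuclear Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Several linear recommendation models factor a matrix and give each latent dimension its own $\ell_2$ penalty. The main theorem of Li et al.\ (2026) says that, for any cost function, this amounts to penalizing the product by a weighted nuclear norm with ascending weights. The existing proofs that we know rest on matrix rearrangement inequalities or on doubly superstochastic matrices. This paper asks whether such tools are needed. We find that it suffices to project out the first few columns of one factor, take a trace, and sum by parts. The proof assumes only the singular value decomposition and the Cauchy--Schwarz inequality. It gives the theorem at full strength, including zero weights, tied weights and rank-deficient products.
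\end{abstract}

\section{Introduction}

Linear models remain competitive for recommendation, and much of their behavior is decided by their regularizers. In a recent study, \citet{li2026} sort these models into a nuclear-norm family and a Frobenius-norm family. Their main theorem (Proposition~2 there) identifies a weighted $\ell_2$ penalty on two factors $P$ and $Q$ with a weighted nuclear norm of $PQ$. However the weights are listed, the smallest one ends up attached to the largest singular value, which explains why linear variational autoencoders shrink the data so rigidly. Versions of the identity were also obtained in computer vision \citep{iglesias2020} and in robust PCA \citep{qin2024}.

When all weights are equal, the identity is classical \citep{srebro2004,recht2010} and follows by taking one trace. The three proofs for unequal weights are much more involved. The contrast raises a question:

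\emph{Can the trace argument for equal weights be made to handle arbitrary weights?}

In this paper, we show that it can, by inserting one orthogonal projection into the trace. The projection removes the $r$ least penalized latent dimensions, and this costs at most the $r$ largest singular values. Adding the resulting bounds over $r$ proves the theorem. The bounds hold for every factorization, so we never have to find out what an optimal factorization looks like.

\section{Background and overview}\label{sec:background}

\myparab{Weighted regularizers.} For $W\in\reals^{m\times n}$, let $\sigma_1(W)\ge\sigma_2(W)\ge\cdots$ be its singular values, with $\sigma_i(W)=0$ for $i>\rank(W)$. Fix $\Lambda=\diag(\lambda_1,\dots,\lambda_k)$ with all $\lambda_j\ge0$. Choose a permutation $\pi$ with $\lambda_{\pi(1)}\le\dots\le\lambda_{\pi(k)}$, and put
\[
\omega_i=\lambda_{\pi(i)},\qquad \|W\|_{\omega,*}=\sum_{i=1}^k\omega_i\,\sigma_i(W).
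\]
For $P\in\reals^{m\times k}$ and $Q\in\reals^{k\times n}$, let $p_j$ be the $j$-th column of $P$ and $q_j^{\T}$ the $j$-th row of $Q$. Set $c_j=\frac12(\|p_j\|^2+\|q_j\|^2)$. The product and the factor penalty both split over the latent dimensions:
\begin{equation}\label{eq:split}
PQ=\sum_{j=1}^k p_jq_j^{\T},\qquad
R(P,Q):=\|\Lambda^{\frac12}Q\|_F^2+\|P\Lambda^{\frac12}\|_F^2=2\sum_{j=1}^k\lambda_jc_j .
\end{equation}

\myparab{Existing approaches.} The difficult part of the theorem is the lower bound $R(P,Q)\ge2\|PQ\|_{\omega,*}$. We know of three routes to it (Table~\ref{tab:summary} in the Appendix compares them).

\mypara{A1. Symmetry of optimal factors} \citep{li2026}. A trace rearrangement inequality bounds $R(P,Q)$ by the singular values of $P$ and of $Q$ separately. To reach those of $PQ$, the authors reduce to square factors and analyze a second optimization problem, showing that it has a solution whose factors are transposes of each other. That step inverts $\Lambda$ and a factor, so zero weights and products of rank below $k$ need a further argument.

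\mypara{A2. Doubly superstochastic matrices} \citep{iglesias2020}. The vector $(c_j)$ is written as $M\sigma$, where $M$ dominates a doubly stochastic matrix entrywise. This fact is a case of Theorem~6 of \citet{bhatia2015} on symplectic matrices. Birkhoff's theorem and rearrangement then finish the case $\rank(PQ)=k$. Lower ranks are handled by completing two rectangular matrices to mutually inverse square ones.

\mypara{A3. Weighted Schatten-norm inequalities} \citep[Theorem~4.1(1)]{qin2024}. For positive weights, the classical unweighted identity is combined with two cases of a matrix rearrangement inequality. That inequality is proved from first-order conditions on the Stiefel manifold.

\myparab{Our main results} (Sec.~\ref{sec:main}). \emph{(i)} We prove the theorem of \citet{li2026} directly. A single three-step estimate, Eq.~\ref{eq:chain}, replaces the matrix inequalities and auxiliary optimization problems of A1--A3. The contribution is this proof; the statement is known, and Appendix~\ref{app:related} credits the classical ideas we use. \emph{(ii)} For completeness, we also deduce the closed-form solutions of \citet{li2026}.

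\section{Weighted nuclear-norm regularization}\label{sec:main}

\myparab{Equivalence of the two problems.} The theorem reads as follows. Since $f$ is arbitrary, optimal values are understood as infima.

\begin{proposition}[{\citealp[Proposition~2]{li2026}}]\label{prop:main}
Take any function $f:\reals^{m\times n}\to\reals$, and $\Lambda$, $\omega$ as in Sec.~\ref{sec:background}. Then the optimal values of
\[
\begin{array}{lll}
OPT1: & \displaystyle\min_{P\in\reals^{m\times k},\;Q\in\reals^{k\times n}} & f(PQ)+\|\Lambda^{\frac12}Q\|_F^2+\|P\Lambda^{\frac12}\|_F^2,\\[2.5ex]
OPT2: & \displaystyle\min_{\rank(W)\le k} & f(W)+2\|W\|_{\omega,*}
\end{array}
\]
are equal. Moreover, the optimal solutions of $OPT2$ are exactly the products $P^*Q^*$ of the optimal solutions $(P^*,Q^*)$ of $OPT1$.
\end{proposition}

We describe the idea here and give the complete proof in Appendix~\ref{app:main}. Sort the weights, and let $PQ=U\Sigma V^{\T}$ be a compact SVD. Then
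\[
\Sigma=\sum_{j}(U^{\T}p_j)(V^{\T}q_j)^{\T}.
\]
Taking the trace gives $\sum_i\sigma_i\le\sum_jc_j$, which is the argument for equal weights. Now first multiply by the projection that annihilates $U^{\T}p_1,\dots,U^{\T}p_r$. On the right, the first $r$ terms disappear. On the left, at most $r$ dimensions are lost, so the trace drops by at most $\sigma_1+\dots+\sigma_r$. Hence $\sum_{i>r}\sigma_i\le\sum_{j>r}c_j$. A sum with ascending nonnegative weights is a nonnegative combination of such tails, and the lower bound follows.

We make three remarks. \emph{(i)} Nothing is inverted, so degenerate weights and factors need no extra work, and $k$ may exceed $\min(m,n)$. \emph{(ii)} The order of the weights is used once, to make the coefficients of the tails nonnegative. \emph{(iii)} The bound on the drop in trace is Ky Fan's principle, which we prove in one line. Every proof of Prop.~\ref{prop:main} must imply this bound: it is the special case $P=Q^{\T}=\Sigma^{\frac12}O$, with $O$ orthogonal and weights in $\{0,1\}$.

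\myparab{Closed-form solutions.} For the squared reconstruction error, Prop.~\ref{prop:main} yields the solution of the linear variational autoencoder.

\begin{corollary}[{cf.\ \citealp[Corollary~1]{li2026}}]\label{cor:closed}
Let $X=\sum_{i\le\min(m,n)}s_ix_iy_i^{\T}$ be an SVD of $X\in\reals^{m\times n}$ with $s_1\ge s_2\ge\cdots$, and let $k\le\min(m,n)$. For $i\le k$, put $t_i=\max(s_i-\omega_i,0)$, let column $\pi(i)$ of $P^*$ be $\sqrt{t_i}\,x_i$, and let row $\pi(i)$ of $Q^*$ be $\sqrt{t_i}\,y_i^{\T}$. Then $(P^*,Q^*)$ solves
\begin{equation}\label{eq:mf}
\min_{P,Q}\ \|X-PQ\|_F^2+R(P,Q).
\end{equation}
If $\Lambda$ is invertible, then $A^*=X^{\dagger}P^*\Lambda^{\frac12}$ and $B^*=\Lambda^{-\frac12}Q^*$, with $X^{\dagger}$ the pseudo-inverse, solve
\begin{equation}\label{eq:lvae}
\min_{A\in\reals^{n\times k},\;B\in\reals^{k\times n}}\ \|X-XAB\|_F^2+\|\Lambda B\|_F^2+\|XA\|_F^2 .
\end{equation}
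\end{corollary}

\section{Conclusion and Discussion}

This work gives an elementary proof that weighted factor regularization is weighted nuclear-norm regularization (Prop.~\ref{prop:main}). Compared with the classical proof for equal weights, it needs only a projection and a summation by parts. It also shows where the rigidity observed by \citet{li2026} comes from. Any $r$ latent dimensions can account for at most the $r$ largest singular values, and the other dimensions must pay for the rest.

\appendix

\section{Related Work}\label{app:related}

Factored forms of singular value penalties have been studied for some time. The closest work is \citet{iglesias2020}, the earliest source we know for the weighted identity. Their argument also covers monotone quasi-concave penalties. \citet{ornhag2020} treat penalties $\sum_i g(\sigma_i)$ with $g$ concave, by splitting the product into rank-one terms and quoting a subadditivity theorem for singular values. Non-separable penalties are considered by \citet{ornhag2021}. For linear autoencoders, \citet{bao2020} describe the stationary points under non-uniform $\ell_2$ regularization. The thresholding rule in Corollary~\ref{cor:closed} goes back to \citet{chen2013} and \citet{gu2014}.

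The ideas combined in our proof are classical. For $r=0$, Eq.~\ref{eq:chain} is the usual argument for equal weights. Its first step is the minimum principle of \citet{fan1949}, and Eq.~\ref{eq:scalar} is the textbook proof of that principle. Annihilating a low-rank part is a standard device in proofs of the Eckart--Young theorem, and summation by parts is standard in majorization \citep{marshall2011}.

The tail inequality $\sum_{i>r}\sigma_i\le\sum_{j>r}c_j$ is not new either. It is implicit in the superstochastic relation of A2. It also follows from Theorem~1 of \citet{ornhag2020} with $g(t)=\min(t,\sigma_{r+1})$, or from the low-rank approximation theorem of \citet{mirsky1960} and the triangle inequality for the nuclear norm. Our proof assumes none of these results.

\begin{table}[ht]
\centering
\caption{What each proof of $R(P,Q)\ge2\|PQ\|_{\omega,*}$ uses besides the SVD.}
\label{tab:summary}
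\small
\begin{tabular}{|l|p{5.4cm}|l|l|}
\hline
Proof & Ingredients & Zero weights & $\rank(PQ)<k$\\ \hline
A1. \citet{li2026} & trace rearrangement inequality; symmetry of optimal factors & not treated & not treated\\ \hline
A2. \citet{iglesias2020} & Bhatia--Jain theorem; Birkhoff's theorem; rearrangement & covered & separate step\\ \hline
A3. \citet{qin2024} & unweighted identity; two matrix rearrangement inequalities & excluded & covered\\ \hline
This paper & one projected trace; summation by parts & covered & covered\\ \hline
\end{tabular}
\end{table}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

Relabeling the triples $(\lambda_j,p_j,q_j)$ changes neither sum in Eq.~\ref{eq:split}. We may therefore assume $0=:\lambda_0\le\lambda_1\le\dots\le\lambda_k$, so that $\omega_j=\lambda_j$. For $W$ of rank $d\le k$, write $\sigma_i=\sigma_i(W)$ and take a compact SVD $W=U\Sigma V^{\T}$. Here $\Sigma=\diag(\sigma_1,\dots,\sigma_d)$, and $U$ and $V$ have orthonormal columns $u_i$ and $v_i$.

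\mypara{$OPT1\le OPT2$.} Given such a $W$, set $p_j=\sqrt{\sigma_j}\,u_j$ and $q_j=\sqrt{\sigma_j}\,v_j$ for $j\le d$, and set both to zero for $j>d$. Then $PQ=W$ and $c_j=\sigma_j$, so $R(P,Q)=2\|W\|_{\omega,*}$.

\mypara{$OPT2\le OPT1$.} Given any $(P,Q)$, let $W=PQ$, which has rank $d\le k$. For $0\le r<d$, let $\Pi$ be the orthogonal projection of $\reals^d$ whose kernel is spanned by $U^{\T}p_1,\dots,U^{\T}p_r$. Then
\begin{equation}\label{eq:chain}
\boxed{\ \sum_{i>r}\sigma_i\ \overset{(a)}{\le}\ \trace(\Pi\Sigma)\ \overset{(b)}{=}\ \sum_{j>r}\langle\Pi U^{\T}p_j,\,V^{\T}q_j\rangle\ \overset{(c)}{\le}\ \sum_{j>r}c_j .\ }
\end{equation}

(a) We have $\Pi_{ii}=\|\Pi e_i\|^2\in[0,1]$ and $\trace(\Pi)=\rank(\Pi)\ge d-r$. Comparing each $\sigma_i$ with $\sigma_{r+1}$ gives
\begin{equation}\label{eq:scalar}
\trace(\Pi\Sigma)-\sum_{i>r}\sigma_i=\sum_{i\le r}\sigma_i\Pi_{ii}-\sum_{r<i\le d}\sigma_i(1-\Pi_{ii})\ \ge\ \sigma_{r+1}\big(\trace(\Pi)-(d-r)\big)\ \ge\ 0 .
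\end{equation}

(b) We have $\Pi\Sigma=\Pi U^{\T}WV=\sum_j(\Pi U^{\T}p_j)(V^{\T}q_j)^{\T}$, and the terms with $j\le r$ vanish.

(c) The maps $\Pi$, $U^{\T}$ and $V^{\T}$ do not increase lengths. By Cauchy--Schwarz, the $j$-th term is at most $\|p_j\|\,\|q_j\|\le c_j$.

Thus $\sum_{j>r}(c_j-\sigma_j)\ge0$ for $r<d$. The same holds for $r\ge d$, where the $\sigma_j$ in the sum are zero. Summing by parts,
\begin{equation}\label{eq:abel}
\tfrac12R(P,Q)-\|PQ\|_{\omega,*}=\sum_{j=1}^k\lambda_j(c_j-\sigma_j)=\sum_{r=0}^{k-1}(\lambda_{r+1}-\lambda_r)\sum_{j=r+1}^{k}(c_j-\sigma_j)\ \ge\ 0 .
\end{equation}

\mypara{Optimal values and solutions.} Passing from $W$ to the factors built from its SVD preserves the objective value. By Eq.~\ref{eq:abel}, passing from $(P,Q)$ to $PQ$ does not increase it. Hence the two infima are equal, and each passage takes an optimal solution of one problem to an optimal solution of the other. \qed

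\subsection{Proof of Corollary~\ref{cor:closed}}

Like \citet{li2026}, we use von Neumann's trace inequality for this corollary: real matrices $X$ and $W$ of the same size satisfy $\trace(X^{\T}W)\le\sum_i\sigma_i(X)\sigma_i(W)$ (see \citealp{mirsky1975}; pad rectangular matrices with zeros). Take any $(P,Q)$ and write $\sigma_i=\sigma_i(PQ)$. This inequality and Eq.~\ref{eq:abel} give
\[
\|X-PQ\|_F^2+R(P,Q)\ \ge\ \|X\|_F^2+\sum_{i=1}^k\big(\sigma_i^2-2(s_i-\omega_i)\sigma_i\big)\ \ge\ \|X\|_F^2-\sum_{i=1}^kt_i^2 ,
\]
where the last step minimizes each term over $\sigma_i\ge0$. Direct substitution shows that $(P^*,Q^*)$ attains the final value, so it solves (\ref{eq:mf}).

Now let $\Lambda$ be invertible. The objective of (\ref{eq:lvae}) at $(A,B)$ equals that of (\ref{eq:mf}) at $(XA\Lambda^{-\frac12},\Lambda^{\frac12}B)$, so it is at least the optimal value of (\ref{eq:mf}). Since $t_i>0$ forces $s_i>0$, the columns of $P^*$ lie in the column space of $X$, and $XX^{\dagger}P^*=P^*$. The substitution therefore sends $(A^*,B^*)$ to $(P^*,Q^*)$, and $(A^*,B^*)$ is optimal. \qed

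\end{document}
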